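# Worst-Case Analysis of PAI-Based Layouts in a Class-Based Dedicated Storage System

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how much expected single command travel time can be lost when storage classes are formed by ranking products on the PAI (product activity index). We use the constant-space model of Yang (2003), with arbitrary lot sizes and arbitrary travel times that differ by a factor of at most $\tau>1$. For two classes, the worst-case ratio of the best ranked layout, and also of Yang's heuristic, is exactly
$$1+\frac{\tau-1}{\min\{3+2\sqrt{\tau+1},\ \tau+2+2\sqrt\tau\}},$$
which grows like $\sqrt\tau/2$. For two classes and $\tau\ge8$, we also find the exact ratio when $p$ products may violate the ranking. For each fixed number $K\ge2$ of classes and $\tau\ge p+1$, the ratio has order $(\tau/(p+1))^{1/K}$. For $p=0$, we determine its excess over one within absolute constants for all $K\ge2$ and $\tau>1$. Finally, $2K-1$ ranked classes always suffice to match the best $K$ unrestricted classes, while $2K-2$ do not.

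**Keywords:** class-based dedicated storage layout, unit load system, cube-per-order index, worst-case ratio

## 1. Introduction

A unit load storage system moves one load at a time. Under $K$-class-based dedicated storage, the products are divided into $K$ classes, and each class is stored randomly within its own zone. Classes are usually formed by sorting the products by PAI, the demand per storage location, and cutting the list into intervals. We call such a partition *ranked*. The PAI is the reciprocal of the cube-per-order index of Heskett (1963), and ranking is optimal when every product has its own zone (Harmatuck, 1976).

Hausman et al. (1976), Rosenblatt and Eynan (1989) and Yu et al. (2015) optimize class boundaries within the ranking. Muppani and Adil (2006) point out, in a model with space costs, that this restriction may give inferior solutions. Schuur (2015) shows that the index can be arbitrarily bad for multi-command order picking, where the loss comes from routing.

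The closest work is Yang (2003). For the two-class single command problem PTN[2], Yang proves that ranking is optimal for linear travel times, equal lot sizes or equal demands, and gives a counterexample in which it loses about 0.4%. Yang and Kim (2004) extend the linear case to three classes. Yang (2003) also proposes a heuristic, ALGPTN[2], which tries swaps starting from the best ranked partition. Its performance bound depends on the instance, and a worst-case bound is left as an open problem.

In this paper, we solve that problem exactly in terms of the travel time spread $\tau$. The ratio is unbounded as $\tau$ grows, so we also analyze three ways of repairing the ranking.

- **Swaps** do not improve the two-class worst case at all.
- **Exceptions** help slowly. With $K$ fixed and $\tau\ge p+1$, letting $p$ products violate the ranking reduces the order of the ratio only from $\tau^{1/K}$ to $(\tau/(p+1))^{1/K}$.
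- **Additional classes** remove the loss on all instances exactly when at least $2K-1$ classes are allowed.

We keep Yang's constant-space assumption, under which the size of a zone is the sum of the lot sizes of its products. Worst cases are suprema over all product data and all travel times of spread at most $\tau$.

Several tools are borrowed. Comparing solutions through their remaining weight is standard in scheduling (Epstein et al., 2012), where Höhn and Jacobs (2015) study the analogous worst case of Smith's rule. Our exchange inequality is the fractional knapsack bound of Dantzig (1957). Fixing a few products before a greedy pass goes back to Sahni (1975). Randomly shifted geometric levels are used, for example, by Goemans and Kleinberg (1998).

In Section 2, we define the problem and give two basic properties. In Section 3, we find the exact two-class ratios. In Section 4, we treat $K$ classes. Table 1 lists the main symbols.

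**Table 1.** Notation

| Notation | Meaning |
|---|---|
| $r_i,\ d_i$ | space requirement and retrieval rate of product $i$ |
| $a_i=d_i/r_i$ | PAI of product $i$ |
| $r(U),\ d(U)$ | sums of $r_i$ and $d_i$ over a set $U$ |
| $R,\ D$ | these sums over all products |
| CAI | class activity index $d(C)/r(C)$ of a class $C$ |
| $t_j$ | one-way travel time to location $j$ |
| $\tau,\ \sigma$ | bound on $t_R/t_1$, and $\sigma=\tau-1$ |
| $p,\ m$ | number of exceptions allowed, and $m=p+1$ |
| $Z_K^*$ | least cost with at most $K$ classes |
| $Z_{K,p}$ | least cost with at most $K$ classes and at most $p$ exceptions |
| $\eta(K,p)$ | supremum of $Z_{K,p}/Z_K^*$ for the given $\tau$ |

## 2. K-Class-Based Storage Problem

### 2.1 Formulation

There are $n$ products with positive integer sizes $r_i$ and demands $d_i>0$, indexed so that $a_1\ge\dots\ge a_n$. We put $a_0=a_1$. Fix $\tau>1$. The travel times satisfy $0<t_1\le\dots\le t_R\le\tau t_1$.

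A partition $P=(C_1,C_2,\dots)$ gives the first $r(C_1)$ locations to $C_1$, the next $r(C_2)$ to $C_2$, and so on. If $T_k$ is the mean of $t_j$ over zone $k$, the cost of $P$ is
$$Z(P)=\sum_k d(C_k)\,T_k .$$
The expected single command travel time is $2Z(P)/D$.

A partition is *ranked* if the class number is nondecreasing in the product index. It has *at most $p$ exceptions* if it becomes ranked after at most $p$ products are deleted. The remaining products are called *regular*.

Splitting a class, with the part of higher CAI first, never increases the cost. Hence, for $n\ge K$, requiring exactly $K$ nonempty classes would change neither $Z_K^*$ nor $Z_{K,0}$.

Our upper bounds hold for any way of breaking PAI ties. Our examples contain ties, but an arbitrarily small change of the demands makes the listed order strict. Since costs are continuous in the demands, the lower bounds do not depend on tie-breaking either.

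### 2.2 Some Basic Properties

Let $G_P$ be the function on $[0,R]$ that is linear on each zone and equals $D-d(C_1\cup\dots\cup C_k)$ at $r(C_1\cup\dots\cup C_k)$ for $k\ge0$. For integer $x$, $G_P(x)$ is the demand served from locations beyond $x$. This function is convex when $P$ is ranked. Define
$$W_P(x)=D/\sigma+G_P(x),\qquad w(U)=D/\sigma+D-d(U).$$
Summation by parts gives
$$Z(P)=\sum_{x=1}^{R-1}(t_{x+1}-t_x)W_P(x)+(\tau t_1-t_R)W_P(R). \tag{1}$$
All coefficients in equation (1) are nonnegative.

For a comparison partition $Q$, let $S_k$ be the union of its first $k$ classes, and put $x_k=r(S_k)$ and $w_k=w(S_k)$. The points $x_k$ with $0<x_k<R$ are the *boundaries* of $Q$.

**Property 1.** Let $\lambda\ge1$. If $W_P(x_k)\le\lambda w_k$ at every boundary of $Q$, then $Z(P')\le\lambda Z(Q)$ for some $P'$ obtained by merging adjacent classes of $P$. If $G_P$ is convex, we may take $P'=P$.

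**Proof:** The greatest convex minorant of $W_P$ interpolates a subset of its breakpoints, so it equals $W_{P'}$ for such a $P'$. The function $W_{P'}-\lambda W_Q$ is convex on each zone of $Q$ and nonpositive at both ends of that zone. It is therefore nonpositive everywhere, and equation (1) applies. ∎

Merging adjacent classes increases neither the number of classes nor the number of exceptions.

**Property 2.** Let $S$ be a set of products and let $U=\{1,\dots,c\}\cup I$ with $I\subseteq S$. Suppose that $\delta=r(U)-r(S)\ge0$.

(i) $d(U)-d(S)\ge a_c\delta$.

(ii) Suppose also that $U$ is the union of the first few classes of $P$, and that the last of them has size at least $\delta$ and CAI at most $\lambda a_c$, where $\lambda\ge1$. Then $W_P(r(S))\le\lambda w(S)$.

**Proof:** Products in $U\setminus S$ have PAI at least $a_c$, and products in $S\setminus U$ have PAI at most $a_c$. This gives (i). For (ii), we have $W_P(r(S))\le w(U)+\lambda a_c\delta\le\lambda w(S)$ by (i). ∎

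## 3. Worst-Case Ratio for Two Classes

Write $G_U$ for the function of the two-class partition whose first class is $U$. We allow either class to be empty. With $g=D-d(U)$ and $x>0$,
$$G_U(x)\le g\quad\text{if } r(U)\le x, \tag{2}$$
$$G_U(x)=g+(D-g)\frac{\delta}{x+\delta}\quad\text{if } r(U)=x+\delta\ge x. \tag{3}$$
Define
$$f(\ell)=2\ell+1+2\sqrt{\ell(\ell+\tau)} .$$
This function is concave for $\ell\ge0$, and $f(0)=1$.

### 3.1 Performance Ratio Bound

**Proposition 3.** For every $\tau>1$ and $p\ge0$,

(i) $\displaystyle \eta(2,p)\le1+\frac{\sigma}{\min\{f(m),\ m\tau+1\}}$,

(ii) $\displaystyle \eta(2,0)\le1+\frac{\sigma}{\min\{f(1),\ \tau+2+2\sqrt\tau\}}$.

**Proof:** Let $S$ be the first class of an optimal partition, and put $x=r(S)$ and $y=D-d(S)$. We may assume $0<x<R$. Let $z$ be the least value of $G_U(x)$ over partitions with at most $p$ exceptions, and put $\varepsilon=z-y$. If $\varepsilon\le0$, the ratio is one by Property 1. Otherwise Property 1 bounds it by $1+\sigma/\Delta$, where
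$$\Delta=(D+\sigma y)/\varepsilon .$$

(i) Let $X$ be the set of products outside $S$ with demand at least $\varepsilon$, and let $k=|X|$. If $k\ge m$, then $y\ge m\varepsilon$. Since $D\ge z=y+\varepsilon$, we obtain $\Delta\ge m\tau+1$.

Now let $k\le p$ and $\ell=m-k$. The products outside $X$ have total size greater than $x$. Otherwise they would be exactly $S$, the optimal partition would have at most $k$ exceptions, and $\varepsilon\le0$.

We construct products $b_1,\dots,b_\ell$ of $S$. Given $I_j=\{b_1,\dots,b_{j-1}\}\subseteq S$, let $b_j$ be the least index for which
$$U_j=(\{1,\dots,b_j\}\setminus X)\cup I_j$$
has size greater than $x$. Then $b_j\notin X\cup I_j$, and $U_j\setminus\{b_j\}$ has size at most $x$. Both sets define partitions with at most $k+j-1\le p$ exceptions.

Put $g_j=D-d(U_j)$ and $\delta_j=r(U_j)-x$. Property 2(i), applied to the products outside $X$, and equation (2) give
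$$y\ge g_j+a_{b_j}\delta_j,\qquad d_{b_j}\ge z-g_j. \tag{4}$$
Thus $d_{b_j}\ge\varepsilon$. Since $b_j\notin X$, it follows that $b_j\in S$, and the construction continues. Moreover $(\{1,\dots,b_j-1\}\setminus X)\cup I_{j+1}=U_j$. Hence $b_{j+1}<b_j$, $U_{j+1}\subseteq U_j$ and $g_{j+1}\ge g_j$.

Write $g=g_\ell$, $\delta=\delta_\ell$ and $a=a_{b_\ell}$. Each $b_j$ has demand at least $z-g$ and PAI at most $a$, so
$$ax\ge\ell(z-g). \tag{5}$$
Equation (3) for $U_\ell$ gives the two equivalent inequalities
$$(z-g)(x+\delta)\le(D-g)\delta,\qquad (z-g)x\le(D-z)\delta. \tag{6}$$
Combining (4), (5) and (6), we have $\ell(z-g)^2\le(D-z)(y-g)$.

Let $v=(y-g)/\varepsilon>0$. Since $D+\sigma y=(D-z)+\varepsilon+\tau(y-g)+\tau g$,
$$\Delta\ \ge\ \frac{\ell(1+v)^2}{v}+1+\tau v+\frac{\tau g}{\varepsilon}\ \ge\ f(\ell)+\frac{\tau g}{\varepsilon}. \tag{7}$$
The last step is the arithmetic-geometric mean inequality. The set $U_\ell$ avoids $X$, so $g\ge k\varepsilon$ and $\Delta\ge f(m-k)+k\tau$. This expression is concave in $k\in[0,m]$, and its endpoint values are $f(m)$ and $m\tau+1$. This proves (i).

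(ii) Let $b$ be the least index with $r(\{1,\dots,b\})>x$. Define $g,\delta,a,v$ from this prefix as above. Then (4) and (6) hold.

If $b\in S$, then (5) holds with $\ell=1$, and (7) gives $\Delta\ge f(1)$.

If $b\notin S$, then $y\ge d_b\ge z-g$, so $g\ge\varepsilon$. Also $a(x+\delta)\ge d_b\ge z-g$. Hence (4) and (6) give $(z-g)^2\le(D-g)(y-g)$. Since $D+\sigma y=(D-g)+\tau g+\sigma(y-g)$,
$$\Delta\ge\frac{(1+v)^2}{v}+\tau+\sigma v=\tau+2+\frac1v+\tau v\ge\tau+2+2\sqrt\tau .\qquad∎$$

### 3.2 Counterexamples

In both examples below, $N\to\infty$ while all other parameters are fixed. The first $x=O(N)$ locations have travel time 1 and the others have travel time $\tau$. The cost of a first class $U$ is therefore $D+\sigma G_U(x)$.

Each example has $D=O(N)$. It begins with a *hot* product $(r,d)=(1,\,hN+\sqrt N)$ and ends with a *dormant* product $(N^2,1)$. Between them are *small* products $(1,1)$ and *bulky* products $(N,N)$.

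Only an $O(1/N)$ fraction of the dormant product's zone has travel time 1. Hence
$$G_U(x)\ge\begin{cases}D-O(1)&\text{if $U$ contains the dormant product,}\\ D-d(U)-O(1)&\text{otherwise.}\end{cases} \tag{8}$$

**Counterexample 1.** Let $v=\sqrt{m/(m+\tau)}$, $\alpha=v/(1+v)$ and $h=(m+\alpha)/v>1$. The order is: hot, $\lfloor\alpha N\rfloor$ small, $m$ bulky, dormant. Let $x=mN+1$. Then
$$D=N(m+\alpha)/\alpha+\sqrt N+O(1).$$
Putting the hot and bulky products in the first class gives $G_U(x)=\alpha N+O(1)$.

By (8), $G_U(x)\ge N-O(1)$ unless $U$ contains the hot product and all bulky products and omits the dormant one. If such a $U$ omits only $O(1)$ small products, equation (3) gives
$$G_U(x)\ge\frac{\alpha D}{m+\alpha}-O(1)=N+\frac{\alpha\sqrt N}{m+\alpha}-O(1). \tag{9}$$
With at most $p$ exceptions, some bulky product is regular. If $U$ contains all bulky products, it therefore omits at most $p$ small ones. Thus every partition with at most $p$ exceptions has $G_U(x)\ge N-O(1)$. Letting $N\to\infty$,
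$$\eta(2,p)-1\ge\frac{\sigma(1-\alpha)}{(m+\alpha)/\alpha+\sigma\alpha}=\frac{\sigma}{m/v+2m+1+(m+\tau)v}=\frac{\sigma}{f(m)}. \tag{10}$$

**Counterexample 2.** Let $h=\sqrt\tau$ and $u=h/(1+h)$. The order is: hot, one bulky, $\lfloor uN\rfloor$ small, dormant. Let $x=\lfloor uN\rfloor+1$. Putting the hot and small products in the first class gives $G_U(x)=N+1$.

The prefix consisting of the hot product alone gives $(1+u)N+O(1)$. By equation (3), a prefix that also contains the bulky product and $sN$ small products, $0\le s\le u$, gives
$$N+(hN+\sqrt N)\Big(1-\frac u{1+s}\Big)+O(1)\ \ge\ (1+u)N+(1-u)\sqrt N-O(1). \tag{11}$$
The one-class partition gives $D-O(1)$. Since $D/N\to h+1+u$,
$$\eta(2,0)-1\ge\frac{\sigma u}{h+1+u+\sigma}=\frac{\sigma}{\tau+2+2\sqrt\tau}. \tag{12}$$

**Proposition 4.** For every $\tau>1$,
$$\eta(2,0)=1+\frac{\tau-1}{\min\{3+2\sqrt{\tau+1},\ \tau+2+2\sqrt\tau\}}.$$
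For every $\tau\ge8$ and $p\ge0$,
$$\eta(2,p)=1+\frac{\tau-1}{2p+3+2\sqrt{(p+1)(p+1+\tau)}}.$$

**Proof:** The first formula follows from Proposition 3(ii), (10) and (12). If $\tau\ge8$, then $f(1)\le\tau+1$, and concavity gives $f(m)\le1+m(f(1)-1)\le m\tau+1$. The second formula now follows from Proposition 3(i) and (10). ∎

Yang's counterexample has $\tau=2$, for which $\eta(2,0)=2/\sqrt3\approx1.155$. Table 2 gives further values.

**Table 2.** Worst-case ratios $\eta(2,p)$

| $\tau$ | $p=0$ | $p=1$ | $p=2$ | $p=9$ |
|---|---|---|---|---|
| 8 | 1.778 | 1.502 | 1.379 | 1.146 |
| 24 | 2.769 | 2.184 | 1.920 | 1.397 |
| 99 | 5.261 | 3.932 | 3.334 | 2.126 |

### 3.3 The Heuristic Algorithm ALGPTN[2]

A *swap* exchanges one product of the first class with one product of the second.

**Proposition 5.** Let $\tau>1$.

(i) Suppose that an algorithm starts from a best ranked two-class partition, performs any number of swaps, and returns a partition no worse than its start. Its worst-case ratio is exactly $\eta(2,0)$. This applies to ALGPTN[2].

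(ii) For every fixed $\ell$, there are instances in which the best ranked two-class partition is strictly better than every other partition obtained from it by moving at most $\ell$ products, while its ratio is at least $1+\sigma/f(1)-o(1)$.

**Proof:** In Counterexample 1 with $m=1$, let $U_0$ consist of the hot and small products. Removing $i$ small products from $U_0$ gives
$$G_U(x)=\frac{(N+1+i)(R-x)}{N^2+N+i}.$$
This is strictly increasing in $i$, and is at most $N+1$ for $i=0$. Together with (8), (9) and $h>1$, this shows that, for large $N$, $U_0$ is the unique best prefix and is strictly better than every other set within $\ell$ moves of it. This proves (ii).

The upper bound in (i) is immediate. For the lower bound, note that swaps preserve $|U|$. In Counterexample 1, a set with $|U|=|U_0|$ that contains the hot and bulky products but not the dormant one omits exactly one small product. By (8) and (9), every reachable set therefore has $G_U(x)\ge N-O(1)$.

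In Counterexample 2, (11) shows that for large $N$ the hot product alone is the unique best prefix. By (8) and $h>1$, every singleton has $G_U(x)\ge(1+u)N-O(1)$. Thus both (10) and (12) apply to the algorithm. ∎

Step 6 of ALGPTN[2] declares a solution optimal when no single product can be moved with profit. On Counterexample 1 with $m=1$, it makes this declaration for a solution whose ratio grows like $\sqrt\tau/2$.

A better use of quadratic time is to test every prefix with at most one product moved. This takes $O(n^2)$ time once the partial sums of the $t_j$ are tabulated. It achieves $\eta(2,1)$, which is asymptotically smaller by the factor $\sqrt2$.

## 4. Worst-Case Ratio for K Classes

In this section $K\ge2$ and $q=\tau^{1/K}$. We repeatedly use the following fact: if a zone ends at a position $x'>x$, then at least the fraction $1-x/x'$ of it lies beyond $x$.

### 4.1 Ranked Partitions

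**Property 6.** For every $L\ge1$, we have $Z_{L,0}\le\tau^{1/L}Z_K^*$. Moreover, for $0<\nu\le\ln q$,
$$\eta(K,0)\le q\,e^{\nu/K}\,\frac{1-e^{-\nu}}{\nu}. \tag{13}$$

**Proof:** Scale so that $t_1=1$. Let $\bar t_i\in[1,\tau]$ be the mean travel time of product $i$ in the ranked partition into singletons. These numbers are nondecreasing. Properties 1 and 2(ii), with $I=\emptyset$ and $\lambda=1$, give the classical inequality $\sum_i d_i\bar t_i\le Z_K^*$.

Given levels $s_1<\dots<s_L$ with $s_L\ge\tau$, let $s(t)$ be the least level that is at least $t$. Grouping the products by $s(\bar t_i)$ gives a ranked partition of cost at most $\sum_i d_i\,s(\bar t_i)$. The levels $s_k=\tau^{k/L}$ prove the first claim.

For (13), put $\beta=qe^{\nu/K}$ and $s_k=\beta^ke^{-\nu u}$ for all integers $k$, where $u$ is uniform on $(0,1)$. Since $s_0<1$ and $s_K\ge\tau$, at most $K$ levels are used. It suffices to prove
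$$E[s(t)]/t\le\beta(1-e^{-\nu})/\nu .$$
The left side is unchanged when $t$ is multiplied by $\beta$, so take $t\in[e^{-\nu},\beta e^{-\nu}]$. For $t\ge1$, use $s(t)\le s_1$. For $t\le1$, the level $s_0$ has density $1/(\nu s)$ on $[e^{-\nu},1]$, so
$$\frac{E[s(t)]}{t}=\frac{(1-t)+\beta(t-e^{-\nu})}{\nu t}.$$
Since $\beta e^{-\nu}\ge1$, this is largest at $t=1$, where it equals the required bound. ∎

**Property 7.** For integers $1\le L\le\gamma\le2K-2$,
$$\sup\frac{Z_{L,0}}{Z_K^*}\ge1+\frac23\cdot\frac{\gamma-L+1}{\gamma}\,(\tau^{1/\gamma}-1).$$

**Proof:** We join blocks resembling Counterexample 1 at widely separated scales. Each block needs one cut in an unrestricted partition, but two in a ranked one. Put
$$\omega=\tau^{1/\gamma},\quad J=\lfloor\gamma/2\rfloor,\quad\alpha=\frac1{\omega+1},\quad h=\frac{\omega(\omega+2)}{\omega+1},\quad\kappa=2\omega+1,$$
and let $\theta_j=\tau\omega^{-2(J+1-j)}$ for $1\le j\le J+1$.

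For $j=1,\dots,J$, block $j$ consists of the following products, in this order:

- a hot product $(N^{2j-1},\,h/\theta_j)$;
- a small product of size $\lfloor\alpha N^{2j}\rfloor$, with the same PAI as the bulky one;
- a bulky product $(N^{2j},\,1/\theta_j)$.

A dormant product $(N^{2J+1},1/N)$ comes last. If $\gamma$ is odd, a leading product $(1,\kappa/2)$ comes first. For large $N$, this is a PAI-nonincreasing order.

Define $Q$ and the travel times together. The leading product, if present, has its own zone with travel time 1. Class $j\le J$ contains the hot and bulky products of block $j$, and class $J+1$ contains the dormant product. The small product of block $j$ goes to class $j+1$. The zone of class $j$ has travel time $\theta_j$. For $j\le J$, it ends at a position $\hat x_j=(1+o(1))N^{2j}$.

The partition $Q$ has $\lceil\gamma/2\rceil+1\le K$ classes. Each block contributes $h+1+\alpha\omega^2+o(1)=\kappa+o(1)$ to its cost. Thus $Z(Q)=\gamma\kappa/2+o(1)$.

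Now take any ranked partition. Let $\varphi_1,\varphi_2,\varphi_3$ be the fractions lying beyond $\hat x_j$ of the zones that contain the hot, small and bulky products of block $j$. Only $O(N^{2j-2})$ locations have travel time below $\theta_j$. Hence the block contributes at least
$$\omega+2+(\omega^2-1)(h\varphi_1+\alpha\varphi_2+\varphi_3)-o(1). \tag{14}$$
The zone of the bulky product ends at or after $(1+\alpha+o(1))N^{2j}$. Up to $o(1)$ terms, the following statements hold.

(a) Always $\alpha\varphi_2+\varphi_3\ge\alpha$. Indeed, if the small and bulky products share a class, both fractions are at least $\alpha/(1+\alpha)$. Otherwise the bulky product starts its class, and $\varphi_3\ge\alpha$.

(b) If the hot and bulky products share a class, then $h\varphi_1\ge h\alpha/(1+\alpha)=1-\alpha$.

(c) If the bulky product shares a class with the next product, then $\varphi_3=1$. This improves the bound in (a) by $1-\alpha$.

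By (14), each block contributes at least $\kappa-o(1)$. Each of the events (b) and (c) adds a further
$$(\omega^2-1)(1-\alpha)=\omega(\omega-1)\ge\kappa(\omega-1)/3 .$$
The leading product contributes at least $\kappa/2$. If it shares a class with the next product, it contributes a further $\kappa(\omega-1)/2-o(1)$.

We have listed $\gamma$ pairs of products, each of which causes an extra cost unless a cut separates it. A cut separates at most one pair. With at most $L-1$ cuts, the total cost is therefore at least
$$\gamma\kappa/2+(\gamma-L+1)\kappa(\omega-1)/3-o(1).$$
Divide by $Z(Q)$ and let $N\to\infty$. ∎

**Proposition 8.** For $K\ge2$ and $\tau>1$, let $M=\min\{K,\max\{2,(\ln\tau)/K\}\}$. Then
$$\frac17\cdot\frac{\tau^{1/K}-1}{M}\ \le\ \eta(K,0)-1\ \le\ e\cdot\frac{\tau^{1/K}-1}{M}.$$

**Proof:** Put $\mu=\ln q$. If $\mu\ge K$, then $M=K$. Equation (13) with $\nu=K$ gives $\eta(K,0)\le e(q-1)/K$. Property 7 with $\gamma=L=K$ gives the lower bound.

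Now let $\mu<K$, so that $M=\max\{2,\mu\}$. Take $\nu=\mu$ in (13). Since $e^{\mu/K}\le1+(e-1)\mu/K$,
$$\eta(K,0)\le\frac{q-1}{\mu}+(e-1)\frac{q-1}{K}.$$
The first term is at most $1+(q-1)/M$. This is clear for $\mu\ge2$, and otherwise follows from $(q-1)/\ln q\le(q+1)/2$. Since $M\le K$, the upper bound follows.

For the lower bound, take $L=K$, $i=\lceil K/M\rceil\le K-1$ and $\gamma=K+i-1$. Then
$$\frac{\gamma-K+1}{\gamma}\ge\frac{i}{K+i}\ge\frac1{M+1}\ge\frac2{3M}.$$
Put $\xi=M/(M+1)\in[2/3,1)$. We have $K/\gamma\ge\xi$ and $(1-\xi)\mu\le\xi$, so
$$\tau^{1/\gamma}-1\ge\xi\int_0^\mu e^{\xi s}\,ds\ge\xi e^{-\xi}(q-1)\ge\frac{q-1}3 .$$
Property 7 now gives the constant $4/27>1/7$. ∎

In particular, for fixed $\tau$, the worst-case relative loss from ranking has order $1/K$ as $K\to\infty$.

### 4.2 Additional Classes

**Proposition 9.** Every instance satisfies $Z_{2K-1,0}\le Z_K^*$. For every $\tau>1$ and $1\le L\le2K-2$,
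$$1+\frac{2}{3L}(\tau^{1/L}-1)\le\sup\frac{Z_{L,0}}{Z_K^*}\le\tau^{1/L}.$$

**Proof:** Let $Q$ be optimal. For each boundary $x_k$, let $b$ be the least index with $r(\{1,\dots,b\})\ge x_k$, and cut the ranking immediately before and after $b$. This uses at most $2K-2$ cuts. Property 2(ii) gives $W_P(x_k)\le w_k$, and Property 1 proves the first claim. The second follows from Property 6 and from Property 7 with $\gamma=L$. ∎

Thus the best ranked three-class layout is never worse than an optimal solution to PTN[2].

### 4.3 Exceptions

**Proposition 10.** For $K\ge2$, $p\ge0$ and $\tau>1$ with $\tau\ge p+1$,
$$\frac1{4(K+1)}\Big(\frac{\tau}{p+1}\Big)^{1/K}\le\eta(K,p)\le3\Big(\frac{\tau}{p+1}\Big)^{1/K}.$$

**Proof:** (Lower bound) Let $\lambda=(\tau/m)^{1/K}\ge1$. For large $N$, the following products are in PAI-nonincreasing order:

- groups $j=1,\dots,K-1$, where group $j$ has $N^j$ identical products of size 1 and total demand $\lambda^{1-j}$;
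- $\lfloor N^K/\lambda\rfloor$ small products of size 1, with the same PAI as the bulky ones;
- $m$ bulky products $(N^K,\lambda/\tau)$;
- $N^{K+1}$ identical dormant products of size 1 and total demand $1/N$.

Let $Q$ put group $j$ in class $j$, add the bulky products to class $K-1$, and put the small and dormant products in class $K$. Give zone $j<K$ the travel time $\lambda^{j-1}$, and zone $K$ the travel time $\tau$. Then
$$Z(Q)=K+1/\lambda+o(1)\le K+1+o(1).$$

Take a partition with at most $K$ classes and at most $p$ exceptions. For $j<K$, let $c_j$ be the class of a median regular product of group $j$. Let $c_K$ be the last class containing a bulky product. Let $c_{K+1}$ be the class of a median regular dormant product.

Some bulky product is regular. Hence $c_1\le\dots\le c_K$, and every regular small product lies in a class numbered at most $c_K$. The $K+1$ numbers cannot be strictly increasing, so one of three cases occurs.

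(a) $c_j=c_{j+1}$ for some $j\le K-2$. This class has demand at least $(\frac12-o(1))\lambda^{1-j}$ and size at least $(\frac12-o(1))N^{j+1}$. Only $O(N^j)$ locations have travel time below $\lambda^j$, so the class costs at least $\lambda/2-o(1)$.

(b) $c_{K-1}=c_K$. This class has demand at least $(\frac12-o(1))\lambda^{2-K}$, and its zone ends at or after $(m+1/\lambda-o(1))N^K$. All locations after $(m+o(1))N^K$ have travel time $\tau$. The class therefore costs at least
$$\frac{\lambda^{2-K}\tau}{2(m\lambda+1)}-o(1)\ge\frac\lambda4-o(1).$$

(c) $c_K\ge c_{K+1}$. The zone of class $c_K$ ends at or after $(\frac12-o(1))N^{K+1}$, so its mean travel time is $\tau-o(1)$. It contains a bulky product and costs at least $\lambda-o(1)$.

Letting $N\to\infty$ proves the lower bound.

(Upper bound) Now let $\lambda=\frac32(\tau/m)^{1/K}$ and $s=\lfloor p/(K-1)\rfloor$. Since $(3/2)^K\ge K-1$ and $m\le(s+1)(K-1)$, we have $(s+1)\lambda^K\ge\tau$. If $s=0$, Property 6 suffices. Assume $s\ge1$, so that
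$$2s\lambda^K\ge\tau. \tag{15}$$

Let $Q$ be optimal. We build $P$ from its first class onward so that
$$W_P(x_k)\le2\lambda w_k \tag{16}$$
at every boundary of $Q$. The union of the classes built so far has the form $U=\{1,\dots,c\}\cup I$, and is initially empty.

Call boundary $k$ *open* if $x_k>r(U)$ and $w(U)>2\lambda w_k$. A boundary that is not open never becomes open. If it lies beyond $r(U)$, it satisfies (16) however $P$ is completed. We therefore need to check (16) only for open boundaries that fall in a new zone.

At each step, let $k$ be the first open boundary and let $w=w(U)$. The step will close $k$ and will add to $I$ only products of $S_k$. Consequently $I\subseteq S_j$ for all $j\ge k$.

*Case 1: $w>2s\lambda^2w_k$.* Let $b$ be the least index for which $U'=U\cup\{1,\dots,b\}$ has size at least $x_k$. Make cuts at $U'\setminus\{b\}$ and at $U'$. Every open boundary up to $r(U')$ lies in the zone of the class $\{b\}$, and satisfies (16) by Property 2(ii). By Property 2(i),
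$$w(U')\le w_k<w/(2s\lambda^2).$$

*Case 2: $w\le2s\lambda^2w_k$.* Put $H=\max\{w_k,\ w/(2s\lambda)\}$. Then
$$H\le w/(2\lambda),\qquad H\le\lambda w_k .$$
Call a product outside $U$ *heavy* if its demand exceeds $H$. Every heavy product lies in $S_k$, since the total demand outside $S_k$ is less than $w_k$.

For $c\le b\le n$, let $I(b)$ consist of the first $s$ heavy products with index greater than $b$, or of all of them if there are fewer. Let
$$U(b)=U\cup\{1,\dots,b\}\cup I(b).$$
Choose the least $b\ge c$ with $r(U(b))\ge x_k$. By Property 2(i), $w(U(b))\le w_k$.

- Suppose that $b=c$ or $|I(b)|=s$. Cut at $U'=U(b)$. If $b=c$, the new class has CAI at most $a_b$. If $|I(b)|=s$, it has demand at most $w$ and size at least $sH/a_b$, so its CAI is at most $2\lambda a_b$. In both cases, Property 2(ii) gives (16) for every open boundary in the new zone, including $k$.
- Otherwise, $U(b-1)$ already contains all heavy products. Thus $U(b)$ differs from it only by product $b$, and $d_b\le H$. Cut at $U'=U(b-1)$. Then $r(U')<x_k$, so the new zone contains no open boundary. Also $w(U')\le w_k+H\le2H\le2\lambda w_k$, which closes $k$.

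In either event, Case 2 makes one cut, adds at most $s$ products to $I$, and gives $w(U')\le w/\lambda$.

Replace $U$ by $U'$ and repeat. When no boundary is open, the remaining products form the last class. There are at most $K-1$ steps, so $|I|\le s(K-1)\le p$. Deleting $I$ leaves a ranked partition.

It remains to count the cuts. If Case 1 never occurs, there are at most $K-1$. Otherwise, let $\ell$ be their number, counting two for each use of Case 1. Then $w(U)$ has fallen by a factor greater than $2s\lambda^\ell$. It starts at $\tau D/\sigma$ and is always at least $D/\sigma$, so (15) forces $\ell<K$.

Hence $P$ has at most $K$ classes, and Property 1 gives $Z_{K,p}\le2\lambda Z_K^*$. ∎

## 5. Conclusion

In this paper, we have found the exact worst-case ratio of ALGPTN[2] for every travel time spread $\tau$. It equals the ratio of the algorithm's ranked starting solution and grows like $\sqrt\tau/2$. For fixed $K$, a guarantee independent of $\tau$ requires a number of exceptions proportional to $\tau$. In contrast, $K-1$ additional ranked classes remove the loss completely, and fewer do not.

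Three quantities remain undetermined: the exact value of $\eta(2,p)$ for $p\ge1$ when $\tau<8$ and $m\tau+1<f(m)$, the exact constants for $K\ge3$, and the dependence on $K$ when $p>0$. Our examples use stepwise travel times and very unequal lot sizes, so particular rack geometries may have much smaller ratios.

## Reference

Dantzig, G. B. (1957), Discrete-variable extremum problems, *Operations Research*, 5(2).

Epstein, L., Levin, A., Marchetti-Spaccamela, A., Megow, N., Mestre, J., Skutella, M. and Stougie, L. (2012), Universal sequencing on an unreliable machine, *SIAM Journal on Computing*, 41(3), 565-586.

Goemans, M. and Kleinberg, J. (1998), An improved approximation ratio for the minimum latency problem, *Mathematical Programming*, 82, 111-124.

Harmatuck, D. J. (1976), A comparison of two approaches to stock location, *The Logistics and Transportation Review*, 12(4).

Hausman, W. H., Schwarz, L. B. and Graves, S. C. (1976), Optimal storage assignment in automatic warehousing systems, *Management Science*, 22(6), 629-638.

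Heskett, J. L. (1963), Cube-per-order index: a key to warehouse stock location, *Transportation and Distribution Management*, 3, 27-31.

Höhn, W. and Jacobs, T. (2015), On the performance of Smith's rule in single-machine scheduling with nonlinear cost, *ACM Transactions on Algorithms*, 11(4).

Muppani, V. R. and Adil, G. K. (2006), Formation of storage classes in the presence of space cost for warehouse planning, *International Journal of Services Operations and Informatics*, 1(3).

Rosenblatt, M. J. and Eynan, A. (1989), Deriving the optimal boundaries for class-based automatic storage/retrieval systems, *Management Science*, 35(12), 1519-1524.

Sahni, S. (1975), Approximate algorithms for the 0/1 knapsack problem, *Journal of the ACM*, 22(1), 115-124.

Schuur, P. C. (2015), The worst-case performance of the Cube per Order Index slotting strategy is infinitely bad: a technical note, *International Journal of Production Economics*, 170, 801-804.

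Yang, M. (2003), Analysis and optimization of a 2-class-based dedicated storage system, *Journal of the Korean Institute of Industrial Engineers*, 29(3), 222-229.

Yang, M. and Kim, S. (2004), Optimization of a 3-class-based dedicated linear storage system, *Journal of the Korean Institute of Industrial Engineers*, 30(3), 190-196.

Yu, Y., de Koster, R. B. M. and Guo, X. (2015), Class-based storage with a finite number of items: using more classes is not always better, *Production and Operations Management*, 24(8), 1235-1247.
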